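\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\allowdisplaybreaks

\title{Convergence of the MLE to the information projection: Risk expansion to every order, uniformly in the model dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation risk of the maximum likelihood estimator (MLE) in a misspecified model is the expected Kullback--Leibler divergence between the information projection and the fitted distribution. Sheena expanded it to order $n^{-2}$ for a fixed model. We expand it to every order $k$ for smooth $p$-dimensional models, with remainder at most $C(p/n)^{k+1}$, where $C$ depends on neither $p$ nor $n$. This order is optimal. The hypotheses are directional moment bounds on derivatives of the log-density, together with either concavity or a separation condition with sub-exponential tails. The model need not be an exponential family. Because the risk can be infinite, the divergence is capped at $2$; the cap can be removed if the divergence has a bounded second moment. The proof also expands the MLE itself to every order in $\sqrt{p/n}$. As applications, we bound the error of the $p-n$ criterion and expand the total risk and Takeuchi's penalty to every order.
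\end{abstract}
\noindent MSC(2020) \textit{Subject Classification}: Primary 62F12; Secondary 62E17, 62B10

\section{Introduction}

When a parametric model does not contain the distribution of the data, the MLE estimates the information projection. This is the member of the model nearest to the truth in Kullback--Leibler (K-L) divergence. The expected divergence $R$ between the projection and the fitted distribution measures what is lost by having only $n$ observations. Sheena \cite[Theorem 1]{Sh21} derived the expansion
\begin{equation}\label{old}
R=\frac{c_1}{n}+\frac{c_2}{n^2}+O(n^{-3})
\end{equation}
with explicit coefficients. He used it to propose the ``$p-n$ criterion,'' which judges whether $n$ is large enough for a model of dimension $p$. Three questions remain.
\begin{enumerate}
\item How does the remainder depend on $p$? The criterion compares $p$ with $n$, but \eqref{old} holds with $p$ fixed. Whether the remainder can be neglected is expressly left aside in \cite[Section 3.1]{Sh21}.
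\item Can the expansion be continued without worsening its dependence on $p$?
\item Can the hypotheses be stated in terms of one observation? The proof of \eqref{old} assumes bounded high moments of $\sqrt n(\hat\theta-\theta_*)$.
\end{enumerate}
We answer all three. Under the conditions of Section \ref{gen}, for every $k$ and all $p$ and $n$,
\begin{equation}\label{new}
\Bigl|\bar R-\sum_{j=1}^k\frac{c_j}{n^j}\Bigr|\le C\Bigl(\frac pn\Bigr)^{k+1},\qquad |c_j|\le Cp^j\quad(1\le j\le k).
\end{equation}
Here $\bar R$ is the risk with the divergence capped at $2$. Thus the expansion is informative as soon as $n$ is a large constant multiple of $p$, and no logarithmic factor appears.

In fixed dimension, higher-order expansions of moments and risks are classical; see Gusev \cite{Gu} and Burnashev \cite{Bu}. Sheena treated well-specified models in \cite{Sh15}, and evaluated the two terms of \eqref{old} for a misspecified normal model in \cite{Sh26}. Exponential families of growing dimension were studied by Portnoy \cite{Po} and by Barron and Sheu \cite{BS}. Finite-sample bounds of order $p/n$ on the excess risk are given by Ostrovskii and Bach \cite{OB} and, for logistic regression, by Chardon, Lerasle and Mourtada \cite{CLM}. For particular regression models with Gaussian covariates, exact limits are known when $p/n$ converges \cite{EK,SC}. Koltchinskii \cite{Ko} constructs estimators of smooth functionals with bias reduced to high order.

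The closest finite-sample expansions that we know are those of Spokoiny \cite{Sp} and of Lin, Su, Mou, Ding and Wainwright \cite{Lin}. Spokoiny assumes that the random part of the log-likelihood is linear in the parameter. He obtains risk bounds with the exact leading term when $p\ll n$, and a corrected expansion of the MLE with error of order $(p/n)^{3/2}$. He leaves open whether expansions of higher order can go further. Lin et al.\ allow a nonlinear random part. They identify the first bias term of a smooth functional of the estimator when $n\gtrsim p^{3/2}$, up to logarithms. Our results allow a nonlinear random part, reach every order, and need only $n\ge Cp$. They do not contain all of \cite{Sp}, which also covers penalties, dependent data and an effective dimension.

\subsection{Framework}

Let $X,X_1,\dots,X_n$ be i.i.d.\ with density $g(x)$, and let $\{g(x;\theta):\theta\in\Theta\}$, $\Theta\subset\mathbb R^p$, be the model. Put $\ell(x,\theta)=-\log g(x;\theta)$ and
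\[
L(\theta)=E[\ell(X,\theta)-\ell(X,\theta_*)],\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\{\ell(X_i,\theta)-\ell(X_i,\theta_*)\}.
\]
The parameter $\theta_*$ of the information projection is an interior point of $\Theta$ that minimizes $L$. The loss is
\[
D(\theta)=D[g(x;\theta_*)\,|\,g(x;\theta)]=\int g(x;\theta_*)\log\frac{g(x;\theta_*)}{g(x;\theta)}\,d\mu .
\]
As in \cite{Sh21}, $G$ is the covariance matrix of $\nabla\ell(X,\theta_*)$, $\tilde G=\nabla^2L(\theta_*)$, and $G^*=\nabla^2D(\theta_*)$ is the Fisher metric. We assume that $\tilde G$ is positive definite, and choose affine coordinates such that
\[
\theta_*=0,\qquad \tilde G=I .
\]
All conditions refer to these coordinates.

The MLE $\hat\theta$ is any measurable global minimizer of $L_n$. Where there is none, the loss may be assigned any value in $[0,\infty]$. Define
\[
R=E[D(\hat\theta)],\qquad \bar D=\min\{D(\hat\theta),2\},\qquad \bar R=E[\bar D].
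\]
Example 3 shows why a cap is needed. Section \ref{crit} shows that the value $2$ loses nothing in the $p-n$ criterion.

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about $0$, $\|Y\|_q=(E|Y|^q)^{1/q}$, and $\|Y\|_{\psi_1}=\inf\{t>0:Ee^{|Y|/t}\le2\}$. The norm of a tensor $T$ is $\|T\|=\sup|T[v_1,\dots,v_j]|$, taken over unit vectors. We write $T[v^d]$ when $v$ fills $d$ slots; if one slot is left, the result is a vector. Throughout,
\[
\eps=\sqrt{p/n}.
\]

Section \ref{risk} states the expansion for a general model and for an exponential family. Section \ref{crit} applies it to the $p-n$ criterion, and Section \ref{total} to the total risk. The main proofs are in the Appendix.

\section{Estimation Risk for General Models and Exponential Families}\label{risk}

\subsection{Estimation Risk for General Models}\label{gen}

We first define the coefficients. Let
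\[
\Lambda_j=\nabla^jL(0),\qquad Z_j(x)=\nabla^j\ell(x,0)-\Lambda_j,\qquad \bar Z_j=\frac1n\sum_{i=1}^nZ_j(X_i),
\]
so that $\Lambda_1=0$ and $\Lambda_2=I$. Written as a formal series, the stationarity equation of $L+z(L_n-L)$ is
\begin{equation}\label{formal}
\theta=-\sum_{d\ge2}\frac{\Lambda_{d+1}[\theta^d]}{d!}-z\sum_{d\ge0}\frac{\bar Z_{d+1}[\theta^d]}{d!}.
\end{equation}
It has a unique formal solution $\theta(z)=\sum_{s\ge1}z^su_s$. For instance,
\[
u_1=-\bar Z_1,\qquad u_2=-\bar Z_2[u_1]-\tfrac12\Lambda_3[u_1,u_1].
\]
Define $T_s$ by
\begin{equation}\label{Ts}
\sum_{d\ge2}\frac{\nabla^dD(0)[\theta(z)^d]}{d!}=\sum_{s\ge2}z^sT_s .
\end{equation}
Both $u_s$ and $T_s$ are homogeneous polynomials of degree $s$ in the $\bar Z_j$. They involve derivatives of order at most $s+1$, so derivatives that are not assumed to exist may be set to zero in these series.

A joint cumulant of $h$ sample means is $n^{1-h}$ times the corresponding cumulant for one observation. Hence there are numbers $c_{s,j}$, free of $n$, such that
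\begin{equation}\label{coef}
E[T_s]=\sum_{s/2\le j\le s-1}\frac{c_{s,j}}{n^j}.\qquad\text{We set}\qquad c_j=\sum_{s=j+1}^{2j}c_{s,j}.
\end{equation}
This formal calculation is standard \cite{Mc}. It gives
\[
c_1=\tfrac12\tr\bigl(\tilde G^{-1}G\tilde G^{-1}G^*\bigr),
\]
and $c_2$ is the coefficient computed in \cite[Theorem 1]{Sh21}.

The conditions involve constants $K\ge1$, $0<r\le1$, $\beta\ge0$ and integers $N\ge2$, $m$. The ball $B_r$ lies in the interior of $\Theta$, and $v,v_1,v_2,\dots$ denote arbitrary unit vectors.

\begin{description}
\item[(A) Smoothness.] The function $\ell(x,\cdot)$ is $C^{N+1}$ near $B_r$. For $1\le j\le N+1$ and $\theta_0\in B_r$,
\[
\Biggl\|\,\sup_{\theta\in B_r}\frac{|\nabla^j\ell(X,\theta)[v_1,\dots,v_j]|}{(1+\sqrt p\,|\theta-\theta_0|)^\beta}\Biggr\|_m\le K .
\]
\item[(B) Identification.] At least one of the following holds.
\begin{description}
\item[(B1)] $\Theta$ is convex and $\ell(x,\cdot)$ is convex for every $x$.
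\item[(B2)] $\Theta$ is a convex subset of $B_K$, and $\ell(x,\cdot)$ is $C^1$ near $\Theta$. On $\Theta$ we have $L(\theta)\ge|\theta|^2/K$ and $\|\nabla\ell(X,\theta)[v]\|_{\psi_1}\le K$. On $B_r$ we have $\|\nabla^2\ell(X,\theta)[v_1,v_2]\|_{\psi_1}\le K$.
\item[(B3)] $p\le K$, the MLE exists almost surely, and $\|\sqrt n\,\hat\theta\|_m\le K$.
\end{description}
\item[(C) Loss.] $D$ is $C^N$ on $B_r$, and $\|\nabla^jD\|\le K$ there for $1\le j\le N$.
\end{description}

In (A) the directions are fixed before the expectation is taken. This is why $K$ can be independent of $p$. Condition (C) holds whenever (A) also holds with $X$ drawn from $g(x;\theta_*)$. Condition (B3) is the setting of \cite{Sh21}, while (B1) and (B2) assume nothing about $\hat\theta$.

\begin{theo}\label{main}
Let $k\ge1$ and $N=2k+2$. There are $m=m(k,\beta)$ and $C=C(k,\beta,K,r)$ such that (A), (B) and (C) imply the following for all $p,n\ge1$.
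\begin{enumerate}
\item[(i)] $|c_j|\le Cp^j$ for $1\le j\le k$, and
\[
\Bigl|\bar R-\sum_{j=1}^k\frac{c_j}{n^j}\Bigr|\le C\Bigl(\frac pn\Bigr)^{k+1}.
\]
\item[(ii)] If also $\|D(\hat\theta)\|_2\le K$, the same bound holds with $R$ in place of $\bar R$.
\item[(iii)] $\mathrm{Var}(\bar D)\le C\{p/n^2+(p/n)^{2k+2}\}$.
\end{enumerate}
\end{theo}
\begin{proof}
See Section \ref{pfmain} of the Appendix.
\end{proof}

With $k=2$, the remainder in \eqref{old} becomes $Cp^3/n^3$. We use seven derivatives of $\ell$ for this, whereas five appear in the calculation of \cite{Sh21}. The hypothesis in (ii) is automatic if $D\le K$ on $\Theta$ and $\hat\theta$ takes values in $\Theta$.

Theorem \ref{main} rests on the following expansion of the estimator.

\begin{theo}\label{stoch}
Let $N\ge2$. There are $m=m(N,\beta)$ and $C=C(N,\beta,K,r)$ such that, under (A) and (B), the MLE exists on an event $\Omega$ with
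\[
P(\Omega^c)\le C\eps^{2N},\qquad \Bigl\|\Bigl(\hat\theta-\sum_{s=1}^{N-1}u_s\Bigr)1_\Omega\Bigr\|_2\le C\eps^N .
\]
\end{theo}
\begin{proof}
See Sections \ref{trees}--\ref{pfmain} of the Appendix.
\end{proof}

Taylor's theorem with tensor norms does not give this result. In regression models $\|\bar Z_j\|$ is typically at least of order $p^{j/2}/n$. Each further order would then multiply the error bound by $\sqrt p\,\eps=p/\sqrt n$, which helps only when $p^2\ll n$.

Derivatives that grow faster than polynomially can be allowed in a slightly smaller range of $p$. Both theorems remain true, with $m$ and $C$ depending also on $\gamma\in(0,1)$, if (A) is replaced by the following condition.
\begin{description}
\item[(A$'$)] $p\le n^{1-\gamma}$, and (A) holds with $\beta=0$, with $N+\lceil1/\gamma\rceil$ in place of $N$, and with the supremum restricted to $|\theta-\theta_0|\le r/\sqrt p$.
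\end{description}

\medskip\noindent
-- \textit{Example 1: Regression models} --

Let $X=(Y,W)$ and $\ell=\rho(Y,o(W)+\langle W,\theta\rangle)$, where $o(W)$ is the linear predictor of the projection. The law of $W$ is part of the reference measure. Suppose that $|\partial_t^j\rho(y,t)|\le K(1+|y|+|t|)^\beta$ for $1\le j\le N+1$. Suppose also that $Y$, $o(W)$ and $\langle W,v\rangle$ have bounded moments of sufficiently high order, under both $g(x)$ and $g(x;\theta_*)$. We have
\[
\nabla^j\ell[v_1,\dots,v_j]=\partial_t^j\rho\cdot\prod_{h=1}^j\langle W,v_h\rangle,\qquad
|\langle W,\theta-\theta_0\rangle|\le\frac{|W|}{\sqrt p}\,\sqrt p\,|\theta-\theta_0|,
\]
and $|W|/\sqrt p$ has bounded moments by Minkowski's inequality. H\"older's inequality gives (A) and (C) with constants free of $p$.

For normal regression with known variance, and for logistic and probit regression, (B1) also holds. Thus \eqref{new} holds under finitely many moments. The regression function may be misspecified, and the coordinates of $W$ may be dependent.

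For Student $t$ errors, $\rho$ is not convex, but its derivatives are bounded. If the $\langle W,v\rangle$ are uniformly sub-Gaussian, (B2) holds on any convex $\Theta\subset B_K$ on which $L(\theta)\ge|\theta|^2/K$.

For Poisson regression, $\rho=e^t-yt$ is convex but grows exponentially. If $o(W)$ and the $\langle W,v\rangle$ are uniformly sub-Gaussian, so is $|W|/\sqrt p$. The display then gives (C), and gives (A$'$) for $p\le n^{1-\gamma}$.

\medskip\noindent
-- \textit{Example 2: Optimality of the remainder} --

Take the well-specified model $Y=\langle W,\theta\rangle+e$, with $W\sim N_p(0,I)$ and $e\sim N(0,1)$ independent. The constants in (A), (B1) and (C) are free of $p$. The loss $D(\hat\theta)=|\hat\theta|^2/2$ is distributed as $\chi^2_p/(2\chi^2_{n-p+1})$, with independent numerator and denominator. For $n\ge2p+6$ its second moment is less than $1$, and
\[
R=\frac{p}{2(n-p-1)}=\sum_{j\ge1}\frac{p(p+1)^{j-1}}{2n^j}.
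\]
By uniqueness of asymptotic expansions, $c_j=p(p+1)^{j-1}/2$. The remainder after $k$ terms is at least $\frac12(p/n)^{k+1}$. Theorem \ref{main} with $k+1$ terms shows that $\bar R$ has a remainder of the same order when $p/n$ is small. Hence neither bound in \eqref{new} can be improved in order.

\subsection{Estimation Risk for Exponential Families}

Let $g(x;\theta)=\exp\{\langle\theta,\xi(x)\rangle-\Psi(\theta)\}$ on its natural parameter space. We take the projection as reference measure and centre $\xi$. Then $\Psi(0)=0$, $E[\xi]=E_{\theta_*}[\xi]=0$ and $D=\Psi$. Let $\Phi$ be the convex conjugate of $\Psi$, and put $\Phi_s=\nabla^s\Phi(0)$. Let $\kappa_h$ be the $h$th cumulant tensor of $\xi$ under $g(x)$.

\begin{coro}\label{expo}
For each $k$ there is an $m$ with the following property. Suppose that, for all unit $v$, $\|\langle\xi,v\rangle\|_m\le K$ under $g(x)$ and $\|\langle\xi,v\rangle\|_{\psi_1}\le K$ under $g(x;\theta_*)$. Then the conclusions of Theorem \ref{main} hold with $C=C(k,K)$, and
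\begin{equation}\label{expcoef}
c_j=\sum_{s=j+1}^{2j}\frac{s-1}{s!}\sum_{\pi}\Bigl\langle\Phi_s,\bigotimes_{J\in\pi}\kappa_{|J|}\Bigr\rangle .
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,s\}$ into $s-j$ blocks, each of size at least two.
\end{coro}
\begin{proof}
Take $r=1/(4K)$. Jensen's inequality gives $\Psi\ge0$. So for $\theta\in B_r$,
\[
E_\theta|\langle\xi,v\rangle|^h\le\bigl(E_{\theta_*}|\langle\xi,v\rangle|^{2h}\;E_{\theta_*}e^{2\langle\theta,\xi\rangle}\bigr)^{1/2}\le C(h,K).
\]
The derivatives of $\Psi$ are cumulants under $g(x;\theta)$, so they are bounded on $B_r$. This gives (A) with $\beta=0$ and (C), with a larger constant. Condition (B1) is clear.

The solution of \eqref{formal} is $\theta(z)=\nabla\Phi(z\bar\xi)$, where $\bar\xi$ is the sample mean. Since $\Psi(\nabla\Phi(\eta))=\langle\eta,\nabla\Phi(\eta)\rangle-\Phi(\eta)$, we get $T_s=(s-1)\Phi_s[\bar\xi^{\,s}]/s!$. The moment--cumulant formula gives \eqref{expcoef}.
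\end{proof}

In particular,
\begin{align*}
c_2&=\tfrac13\langle\Phi_3,\kappa_3\rangle+\tfrac38\langle\Phi_4,G\otimes G\rangle,\\
c_3&=\tfrac18\langle\Phi_4,\kappa_4\rangle+\tfrac13\langle\Phi_5,\kappa_3\otimes G\rangle+\tfrac5{48}\langle\Phi_6,G\otimes G\otimes G\rangle .
\end{align*}
With $\kappa_h^*=\nabla^h\Psi(0)$ we have $\Phi_3=-\kappa_3^*$ and $\Phi_4[v^4]=3|\kappa_3^*[v,v]|^2-\kappa_4^*[v^4]$. Substituting these in $c_2$ recovers \cite[Corollary 1]{Sh21}.

\medskip\noindent
-- \textit{Example 3: Multinomial model} --

Take $p+1$ equally likely cells, estimated by their relative frequencies. With positive probability a cell is empty, and then the loss is infinite. So $R=\infty$ for every $n$, while Corollary \ref{expo} applies to $\bar R$ for each fixed $p$.

In this model $K$ grows with $p$, and the uniform conclusion fails. If $n=Mp$ with $M$ fixed and $p\to\infty$, some cell is empty with probability tending to one. Then $\bar R\to2$, although $c_1/n=1/(2M)$. Hence the dependence of $C$ on $K$ cannot be removed.

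\section{Criterion for Model Complexity and Sample Size}\label{crit}

The $p-n$ criterion compares the approximate risk with the threshold $8\alpha^2$. The threshold comes from the Bayes error rate
\[
Er=\frac12\int\min\{g(x;\theta_*),g(x;\hat\theta)\}\,d\mu ,
\]
which should be at least $1/2-\alpha$. Where the MLE does not exist, we put $D(\hat\theta)=\infty$ and $Er=0$. Pinsker's inequality bounds the total variation distance $1-2Er$ by $\sqrt{D(\hat\theta)/2}$. This distance is also at most $1$, so
\begin{equation}\label{pinsker}
Er\ge\frac12-\sqrt{\bar D/8}.
\end{equation}

\begin{coro}
Under the hypotheses of Theorem \ref{main}, put $R_k=\sum_{j\le k}c_jn^{-j}$. The following statements hold with $C=C(k,\beta,K,r)$.
\begin{enumerate}
\item[(i)] If $R_k+C(p/n)^{k+1}\le8\alpha^2$, then $E[Er]\ge1/2-\alpha$.
\item[(ii)] If $t\ge1$ and $R_k+Ct\{\sqrt p/n+(p/n)^{k+1}\}\le8\alpha^2$, then $Er\ge1/2-\alpha$ with probability at least $1-t^{-2}$.
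\item[(iii)] Suppose $c_1\ge p/K$, and put $n_\alpha=c_1/(8\alpha^2)$. Then $\bar R\le8\alpha^2$ if $n\ge n_\alpha+Cp$, and $\bar R>8\alpha^2$ if $Cp\le n<n_\alpha-Cp$.
\end{enumerate}
\end{coro}
\begin{proof}
For (i) and (ii), combine \eqref{pinsker} and Theorem \ref{main} with Jensen's and Chebyshev's inequality, respectively. For (iii), Theorem \ref{main} gives $|\bar R-c_1/n|\le c_1A/n^2$, where $A$ is a constant multiple of $p$. For $n\ge2A$ this implies $c_1/(n+2A)\le\bar R\le c_1/(n-A)$.
\end{proof}

By (iii), the sample size given by the first-order criterion is correct to within $Cp$ observations, however small $\alpha$ is. Part (ii) concerns the distribution actually fitted, and not only an average over samples. These statements use the population coefficients. We do not study the error from estimating them, and we do not evaluate $C$ numerically.

\section{Total Risk and Information Criteria}\label{total}

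In any model with finite approximation risk,
\[
D[g(x)\,|\,g(x;\hat\theta)]=D[g(x)\,|\,g(x;\theta_*)]+L(\hat\theta).
\]
The fitted distribution loses $L(\hat\theta)$ against the projection on new data, and gains $-\inf L_n$ on the observed data. An information criterion corrects for the sum of the two. Let $c'_{s,j}$ be defined by \eqref{Ts} and \eqref{coef} with $L$ in place of $D$.

\begin{coro}\label{tic}
Assume (A) and (B), with $N$ and $m$ as in Theorem \ref{main}. Then, with errors at most $C(p/n)^{k+1}$,
\begin{align*}
E\min\{L(\hat\theta),2\}&\approx\sum_{j=1}^k\frac1{n^j}\sum_{s=j+1}^{2j}c'_{s,j},&
E\min\{-\inf L_n,2\}&\approx\sum_{j=1}^k\frac1{n^j}\sum_{s=j+1}^{2j}\frac{c'_{s,j}}{s-1}.
\end{align*}
\end{coro}
\begin{proof}
See Section \ref{pftic} of the Appendix.
\end{proof}

Both series begin with $\tr(\tilde G^{-1}G)/(2n)$. For $k=1$ their sum is Takeuchi's penalty \cite{Ta}, with error $Cp^2/n^2$. Larger $k$ gives its corrections.

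\section{Appendix}

We first bound the polynomials $u_s$ and the effect on them of deleting one or two observations. We then show that their sum almost solves the likelihood equation. Finally we show that an approximate solution is close to the MLE.

Constants $C,c>0$ depend only on $N,\beta,K,r$. The letter $q$ denotes an even integer bounded in terms of $N$ and $\beta$. Only finitely many such exponents occur, and $m$ is chosen large enough for all of them.

We may assume that $\eps$ is smaller than a suitable constant. Otherwise Theorem \ref{stoch} holds with $\Omega=\emptyset$. The other assertions then follow from the coefficient bounds in Lemma \ref{mom}(i), which do not involve $n$.

\subsection{Estimates for trees}\label{trees}

Place a tensor at each vertex of a multigraph, and assign each end of an edge to one slot. The \emph{contraction} is obtained by summing over a coordinate index on every edge. Related bounds for graphs of matrices are in \cite{MS}.

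\begin{lemm}\label{graph}
Suppose that the multigraph has $V$ vertices, $e$ edges and $w$ components, and that no slot is free. Then the absolute value of the contraction is at most $p^{e-V+w}$ times the product of the norms of the tensors.
\end{lemm}
\begin{proof}
Choose a spanning forest, and fix the indices on the other $e-V+w$ edges. This inserts unit vectors in some slots, which increases no norm. A leaf of the forest now carries a vector. Absorbing it into its neighbour multiplies the norm of the neighbour by at most its length. Remove all leaves in turn, and then sum over the fixed indices.
\end{proof}

From now on, a \emph{tree} means a contraction along a tree whose size is bounded in terms of $N$. It is \emph{scalar} if no slot is free, and \emph{vector} if one slot is free. Each vertex is either \emph{fixed}, carrying a deterministic tensor of norm at most $K$, or \emph{random}, carrying some $\bar Z_j$ with $j\le N+1$. The \emph{degree} is the number of random vertices.

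Condition (A) permits differentiation under the expectation, and gives $\|\nabla^jL\|\le K$ on $B_r$ for $1\le j\le N+1$. By induction in \eqref{formal}, for $s<N$, both $u_s$ and $T_s$ are linear combinations of trees of degree $s$. The number of terms and their numerical coefficients depend only on $s$.

A superscript $(i)$ means that every $\bar Z_j$ is replaced by $\bar Z_j-Z_j(X_i)/n$. A superscript $(il)$ deletes both $X_i$ and $X_l$ in this way. For $i\ne l$, put
\[
\Delta_iF=F-F^{(i)},\qquad \Delta_i\Delta_lF=F-F^{(i)}-F^{(l)}+F^{(il)} .
\]

\begin{lemm}\label{mom}
Let $F$ be a tree of degree $s$.
\begin{enumerate}
\item[(i)] If $F$ is scalar and $s\ge2$, then $E[F]=\sum_{s/2\le j\le s-1}f_jn^{-j}$, where $f_j$ is free of $n$ and $|f_j|\le Cp^j$. Also $\mathrm{Var}(F)\le C\eps^{2s}/p$.
\item[(ii)] $F$, $F^{(i)}$ and $F^{(il)}$ have $L^q$ norm at most $C\eps^s$.
\end{enumerate}
\end{lemm}
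\begin{proof}
Consider a product of $w$ scalar trees with $V$ vertices in all, of which $S$ are random. By the moment--cumulant formula, its expectation is a sum over partitions $\pi$ of the random vertices. Blocks of size one contribute zero. So $j=S-|\pi|$ is at least $S/2$.

The term for $\pi$ is $n^{-j}$ times a contraction in which each block has been merged into one vertex. That vertex carries the joint cumulant tensor of the corresponding $Z_h(X)$. On unit vectors this tensor is a joint cumulant of scalar variables with $L^m$ norm at most $2K$. Its norm is therefore at most $C$.

The merged graph has $V-w$ edges, $V-j$ vertices and some number $w'\le w$ of components. By Lemma \ref{graph}, the term is bounded by
\begin{equation}\label{term}
C\,n^{-j}p^{\,j-(w-w')} .
\end{equation}
Taking $w=1$ gives the first assertion. For $E[F^2]$, the terms with $w'=2$ add up to $(E[F])^2$. The others have $w'=1$ and $j\ge s$, which gives the variance bound.

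For (ii), $|F|^q$ is a product of $q$ scalar trees, or of $q/2$ scalar trees $\langle F,F\rangle$. Apply \eqref{term} with $S=qs$. Deleting one or two observations multiplies each term by $(1-1/n)^{|\pi|}$ or $(1-2/n)^{|\pi|}$.
\end{proof}

\begin{lemm}\label{diff}
Every vector tree $F$ satisfies $\|\Delta_iF\|_q\le C\sqrt p/n$ and $\|\Delta_i\Delta_lF\|_q\le Cp/n^2$.
\end{lemm}
\begin{proof}
By multilinearity, $\Delta_iF$ is a sum of boundedly many terms $n^{-h}F'$ with $h\ge1$. In $F'$, $h$ vertices are \emph{marked} and carry tensors $Z_j(X_i)$; the other random vertices carry $\bar Z_j^{(i)}$. Similarly, $\Delta_i\Delta_lF$ is a sum of terms $n^{-h}F'$ in which the $h$ marked vertices carry $Z_j(X_i)$ or $Z_j(X_l)$. Both kinds occur, and the other random vertices carry $\bar Z_j^{(il)}$.

A scalar tree with just one mark, say of kind $i$, has the form $Z_j(X_i)[F_1,\dots,F_j]$. The branches $F_1,\dots,F_j$ are unmarked vector trees, jointly independent of $X_i$. Conditioning on them and using (A), H\"older's inequality and Lemma \ref{mom}(ii), we bound its $L^q$ norm by $C$. Applying this to each coordinate, a vector tree with one mark has $L^q$ norm at most $C\sqrt p$.

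A scalar tree with exactly one mark of each kind has the same form. Its branches are still independent of $X_i$, and just one of them contains a mark. Its $L^q$ norm is thus at most $C\sqrt p$.

Now consider one coordinate of $F'$. Cutting an edge writes a scalar tree as a sum of $p$ products of two scalar trees, with basis vectors as new fixed leaves. Repeatedly cutting an edge between two marks, we obtain $h$ pieces with one mark each after $h-1$ cuts. By H\"older's inequality the coordinate has norm at most $Cp^{h-1}$. Hence $\|F'\|_q\le Cp^{h-1/2}$, and $n^{-h}p^{h-1/2}\le\sqrt p/n$.

If both kinds occur, then by connectedness one of these cuts lies between pieces of different kinds. Undo that cut. The coordinate now has norm at most $Cp^{h-2}\sqrt p$. Hence $\|F'\|_q\le Cp^{h-1}$, and $n^{-h}p^{h-1}\le p/n^2$ because $h\ge2$.
\end{proof}

\subsection{An approximate solution of the likelihood equation}

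Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put
\[
\chi(\theta)=\zeta(|\theta|^2/r^2)\,\theta,\qquad a=\sum_{s=1}^{N-1}u_s,\qquad b=\chi(a).
\]
Then $|b|\le\min\{|a|,r\}$, and $b=a$ if $|a|\le r/2$. The first two derivatives of $\chi$ have norm at most $C$. Hence $|\Delta_ib|\le C|\Delta_ia|$ and $|\Delta_i\Delta_lb|\le C(|\Delta_i\Delta_la|+|\Delta_ia||\Delta_la|)$. Lemmas \ref{mom} and \ref{diff} give
\begin{equation}\label{bstab}
\|b\|_q\le\|a\|_q\le C\eps,\qquad\|\Delta_ib\|_q\le C\sqrt p/n,\qquad\|\Delta_i\Delta_lb\|_q\le Cp/n^2 .
\end{equation}

We also record that the cutoff is harmless in polynomials. Let $Q(\theta)=T[\theta^d]$ be scalar or vector valued, where $T$ is a fixed tensor or some $\bar Z_j$. Then $|Q(b)|\le|Q(a)|$, and $\|Q(a)\|_4\le C$ by Lemma \ref{mom}. Since $P(|a|>r/2)\le C\eps^{4N}$,
\begin{equation}\label{ab}
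\|Q(b)-Q(a)\|_2\le C\eps^N .
\end{equation}

Fix $i$. Call a random vector $v$ \emph{$\lambda$-stable} if there is a function $v'$ of the observations other than $X_i$ such that
\[
\|v'\|_q+\sqrt p\,\|v-v'\|_q\le C\lambda
\]
for the exponents $q$ in use. By \eqref{bstab}, $b$ and $b^{(l)}$ are $\eps$-stable, and $\Delta_lb$ is $(\sqrt p/n)$-stable. In each case $v'=v^{(i)}$.

\begin{lemm}\label{subst}
Let $\theta$ be $1$-stable with $\theta,\theta'\in B_r$. Let $v_h$ be $\lambda_h$-stable for $1\le h\le d$. Then, for derivatives of order at most $N+1$,
\[
\|\nabla^d\ell(X_i,\theta)[v_1,\dots,v_d]\|_2\le C\prod_h\lambda_h,\qquad
\|\nabla^{d+1}\ell(X_i,\theta)[v_1,\dots,v_d]\|_2\le C\sqrt p\prod_h\lambda_h .
\]
\end{lemm}
\begin{proof}
Write $v_h=v_h'+(v_h-v_h')$ and expand. By symmetry it suffices to treat the term with differences in the first $t$ slots. By the Cauchy--Schwarz inequality, its absolute value is at most
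\[
(1+\sqrt p\,|\theta-\theta'|)^\beta\,\prod_{h\le t}|v_h-v_h'|\;\Bigl(\sum_{j_1,\dots,j_t=1}^pM_{j_1\dots j_t}^2\Bigr)^{1/2}.
\]
Here $M_{j_1\dots j_t}$ is the supremum in (A) for $X_i$, with centre $\theta'$ and directions $e_{j_1},\dots,e_{j_t},v'_{t+1},\dots,v'_d$. The centre and the directions are independent of $X_i$. Conditioning on them gives $\|M_{j_1\dots j_t}\|_4\le C\prod_{h>t}\lambda_h$.

By Minkowski's inequality, the last factor has $L^4$ norm at most $Cp^{t/2}\prod_{h>t}\lambda_h$. By H\"older's inequality, the product of the other factors has $L^4$ norm at most $Cp^{-t/2}\prod_{h\le t}\lambda_h$. This proves the first bound. The second follows by applying the first to each coordinate.
\end{proof}

The next proof removes the factor $\sqrt p$ by averaging over $i$. Leave-one-out arguments are familiar in high-dimensional regression \cite{EK,SC}. The covariance argument is of the kind used for stable algorithms \cite{BE,BKZ}.

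\begin{lemm}\label{root}
$\|\nabla L_n(b)\|_2\le C\eps^N$.
\end{lemm}
\begin{proof}
Write
\[
\nabla L_n(\theta)=Q(\theta)+\frac1n\sum_{i=1}^nf(X_i,\theta),\qquad Q(\theta)=\sum_{d=0}^{N-1}\frac{(\Lambda_{d+1}+\bar Z_{d+1})[\theta^d]}{d!},
\]
where $f(x,\cdot)$ is the Taylor remainder of $\nabla\ell(x,\cdot)$. It satisfies
\begin{align}
f(x,\theta)&=\int_0^1\frac{(1-t)^{N-1}}{(N-1)!}\nabla^{N+1}\ell(x,t\theta)[\theta^N]\,dt,\label{f}\\
\nabla f(x,\theta)[v]&=\int_0^1\frac{(1-t)^{N-2}}{(N-2)!}\nabla^{N+1}\ell(x,t\theta)[\theta^{N-1},v]\,dt.\label{df}
\end{align}
By \eqref{formal}, all terms of degree less than $N$ cancel in $Q(a)$. Lemma \ref{mom}(ii) and \eqref{ab} give $\|Q(b)\|_2\le C\eps^N$.

Put $\omega_i=f(X_i,b)$, and let $E_i$ denote integration over $X_i$ alone. We claim that
\begin{equation}\label{three}
\|\omega_i\|_2\le C\sqrt p\,\eps^N,\qquad\|E_i\omega_i\|_2\le C\eps^N,\qquad\|(1-E_l)\omega_i\|_2\le C\eps^{N+1}\quad(l\ne i).
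\end{equation}
The first bound follows from \eqref{f} and Lemma \ref{subst}.

For the second, let $v=E_i\omega_i/|E_i\omega_i|$, with $0/0=0$. This vector does not depend on $X_i$, so it is $1$-stable and $|E_i\omega_i|=E_i\langle\omega_i,v\rangle$. The scalar bound of Lemma \ref{subst} gives $\|\langle\omega_i,v\rangle\|_2\le C\eps^N$.

For the third, note that $f(X_i,b^{(l)})$ does not depend on $X_l$. The points $b_\tau=b^{(l)}+\tau\Delta_lb$, $0\le\tau\le1$, are $\eps$-stable, and $b_\tau,b_\tau^{(i)}\in B_r$. By \eqref{df} and Lemma \ref{subst},
\[
\|(1-E_l)\omega_i\|_2\le\int_0^1\|\nabla f(X_i,b_\tau)[\Delta_lb]\|_2\,d\tau\le C\sqrt p\,\eps^{N-1}\frac{\sqrt p}n=C\eps^{N+1}.
\]
This proves \eqref{three}.

Let $\tilde\omega_i=(1-E_i)\omega_i$. The operators $1-E_i$ are commuting orthogonal projections in $L^2$. So for $i\ne l$,
\[
|E\langle\tilde\omega_i,\tilde\omega_l\rangle|=|E\langle(1-E_l)\tilde\omega_i,(1-E_i)\tilde\omega_l\rangle|\le C\eps^{2N+2}.
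\]
Therefore $E|n^{-1}\sum_i\tilde\omega_i|^2\le Cp\,\eps^{2N}/n+C\eps^{2N+2}\le C\eps^{2N+2}$. Adding the bound for $E_i\omega_i$ completes the proof.
\end{proof}

\subsection{From an approximate solution to the MLE}

We need curvature of $L_n$ only at distances of at least
\[
\delta=\eps^{2N}.
\]
This avoids a factor $\log p$ in the sample size, because
\begin{equation}\label{entropy}
\frac pn\log\frac e\delta=\eps^2\Bigl(1+2N\log\frac1\eps\Bigr)
\end{equation}
tends to zero with $\eps$. Note also that $e^{-cn}\le C\delta$, since $\delta\ge n^{-N}$.

\begin{lemm}\label{local}
There is a constant $r_0\in(0,\min\{r,1/(4K)\}]$ such that the following holds with probability at least $1-C\delta$. Whenever $y\in B_{r_0/2}$ and
\[
\sigma=\max\{|\nabla L_n(y)|,\delta\}\le r_0/200,
\]
the MLE exists, lies in $B_{r_0}$, and satisfies
\[
|\hat\theta-y|\le100\sigma,\qquad 0\le L_n(y)-L_n(\hat\theta)\le100\sigma^2 .
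\]
\end{lemm}
\begin{proof}
Start with $r_0=\min\{r,1/(4K)\}$, so that $\|\nabla^2L-I\|\le1/4$ on $B_{r_0}$.

\medskip\noindent\textit{Case (B1).}
For $\theta,\theta'\in B_{r_0}$ let
\[
H(x)=\ell(x,\theta)+\ell(x,\theta')-2\ell\bigl(x,(\theta+\theta')/2\bigr)\ge0 .
\]
The integral formula for a second difference gives $E[H]\ge|\theta-\theta'|^2/8$ and $\|H\|_2\le K|\theta-\theta'|^2/4$. Call the pair $(\theta,\theta')$ \emph{flat} if the sample mean $\bar H$ is less than $|\theta-\theta'|^2/16$.

Chernoff's method and the inequality $e^{-u}\le1-u+u^2/2$, $u\ge0$, give $P(\bar H\le E[H]-t)\le\exp\{-nt^2/(2E[H^2])\}$. So each pair is flat with probability at most $e^{-n/(32K^2)}$.

Let $\nu$ be the uniform probability measure on $B_{r_0}$, and put $A=\{\theta\in B_{r_0}:L_n(\theta)\le1/\delta\}$. We have $E|L_n(\theta)|\le K$ on $B_{r_0}$, and $E|\nabla L_n(0)|\le K\eps$. By Fubini's theorem and Markov's inequality, with probability at least $1-C\delta$,
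\begin{equation}\label{good}
(\nu\otimes\nu)(\text{flat pairs})\le e^{-n/(64K^2)},\qquad\nu(A)\ge\tfrac12,\qquad|\nabla L_n(0)|\le1/\delta .
\end{equation}

Assume \eqref{good}. Suppose that some $y_1$ with $|y_1-y|=100\sigma$ has $L_n(y_1)\le L_n(y)$. Then $y_1\in B_{r_0}$. The function
\[
h(\theta)=L_n(\theta)-L_n(y)-\langle\nabla L_n(y),\theta-y\rangle
\]
is convex and nonnegative, with $h(y)=0$ and $h(y_1)\le100\sigma^2$. Convexity gives $L_n(y)\ge\langle\nabla L_n(0),y\rangle\ge-1/\delta$. Hence $h\le4/\delta$ on $A$.

Take any
\[
\theta\in(1-\delta^3)y+\delta^3A,\qquad\theta'\in(1-\delta^3)y_1+\delta^3A .
\]
Both points lie in $B_{r_0}$, and $|\theta-\theta'|\ge100(1-\delta^3)\sigma-2\delta^3\ge50\sigma$. The functions $h$ and $L_n$ have the same second differences, so
\[
\bar H\le h(\theta)+h(\theta')\le100\sigma^2+8\delta^2\le108\sigma^2<(50\sigma)^2/16 .
\]
Thus all these pairs are flat. They have measure at least $\delta^{6p}/4$. By \eqref{entropy}, this contradicts \eqref{good} when $\eps$ is small.

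It follows that $L_n>L_n(y)$ on the sphere of radius $100\sigma$ about $y$. By convexity the same holds outside the sphere. So the minimum is attained, and only inside the sphere. Finally, $h(\hat\theta)\ge0$ gives $L_n(y)-L_n(\hat\theta)\le100\sigma^2$.

\medskip\noindent\textit{Reduction for (B2) and (B3).}
It suffices to show that, with probability at least $1-C\delta$, the MLE exists, $|\hat\theta|<r_0$, and
\begin{equation}\label{inj}
|\nabla L_n(\theta)-\nabla L_n(\theta')-(\theta-\theta')|\le\tfrac12\max\{|\theta-\theta'|,\delta\}\qquad(\theta,\theta'\in B_{r_0}).
\end{equation}
Indeed, then $\nabla L_n(\hat\theta)=0$, and \eqref{inj} gives $|\hat\theta-y|\le2\sigma$. It also gives $|\nabla L_n|\le3\sigma$ on the segment from $\hat\theta$ to $y$. Hence $L_n(y)-L_n(\hat\theta)\le6\sigma^2$.

\medskip\noindent\textit{Case (B2).}
We use a standard chaining argument; compare \cite{MBM}. Let $Y$ be either $L_n-L$ on $\Theta$, or $\nabla L_n-\nabla L$ on $B_r$. For a unit vector $v$, the variable $\langle Y(\theta)-Y(\theta'),v\rangle$ is a mean of i.i.d.\ centred variables with $\psi_1$ norm at most $C|\theta-\theta'|$. Bernstein's inequality \cite[Theorem 2.8.1]{Ve} says that it exceeds $t|\theta-\theta'|$ in absolute value with probability at most $2e^{-cn\min(t,t^2)}$. A $1/2$-net of the unit sphere then gives
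\[
P\bigl(|Y(\theta)-Y(\theta')|>t|\theta-\theta'|\bigr)\le2\cdot5^pe^{-cn\min(t,t^2)} .
\]
Put $\eta=r_0^2/(4K^2)$. For $j\ge0$, choose a $\delta2^{-j}$-net $\mathcal N_j$ of the domain with at most $(3K2^j/\delta)^p$ points. Consider the event that, for every $j$,
\[
|Y(\theta)-Y(\theta')|\le\frac{\eta(j+1)}{15}|\theta-\theta'|\qquad(\theta,\theta'\in\mathcal N_j\cup\mathcal N_{j+1}).
\]
Its complement has probability at most $\sum_{j\ge0}\exp[(j+1)\{Cp\log(e/\delta)-cn\}]$. By \eqref{entropy}, this is at most $C\delta$.

On this event, follow the nearest net points to $\theta$. By continuity, $Y(\theta)$ differs from the value at the nearest point of $\mathcal N_0$ by at most $(\eta/15)\sum_{j\ge0}(j+1)\frac32\delta2^{-j}=6\eta\delta/15$. Consequently, for all $\theta,\theta'$,
\[
|Y(\theta)-Y(\theta')|\le\frac\eta{15}(|\theta-\theta'|+14\delta)\le\eta\max\{|\theta-\theta'|,\delta\}.
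\]
The second choice of $Y$ gives \eqref{inj}, because $\eta\le1/4$. The first gives $L_n(\theta)\ge r_0^2/K-\eta K>0=L_n(0)$ whenever $|\theta|\ge r_0$. So the minimum is attained, and only in the interior of $B_{r_0}$.

\medskip\noindent\textit{Case (B3).}
Since $p\le K$, the variable $\sup_{B_r}\|\nabla^3\ell(X,\cdot)\|$ has $L^m$ norm at most $C$. The Marcinkiewicz--Zygmund inequality bounds the $L^m$ norm of a centred sample mean by $C_mn^{-1/2}$ times that of one summand. Hence, outside an event of probability $Cn^{-m/2}\le C\delta$, we have $\|\bar Z_2\|\le1/4$ and $\sup_{B_r}\|\nabla^3L_n\|\le C_1$ for a constant $C_1$. Decrease $r_0$ so that $C_1r_0\le1/4$. Then \eqref{inj} holds. Also $P(|\hat\theta|\ge r_0)\le Cn^{-m/2}$ by (B3).
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{stoch}}\label{pfmain}

\begin{proof}[Proof of Theorem \ref{stoch}]
Let $\Omega$ be the intersection of the event in Lemma \ref{local} with
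\[
\{|a|\le r_0/2,\ |\nabla L_n(b)|\le r_0/200\}.
\]
By \eqref{bstab}, Lemma \ref{root} and Markov's inequality, $P(\Omega^c)\le C\eps^{2N}$. On $\Omega$ we have $b=a$. Lemma \ref{local} with $y=b$ gives $\hat\theta\in B_{r_0}$ and $|\hat\theta-a|\le100(|\nabla L_n(b)|+\delta)$. Now apply Lemma \ref{root}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On $B_{r_0}$ we have $D\le Kr_0<2$, so $\bar D=D(\hat\theta)$ on $\Omega$. Both $\bar D$ and $D(b)$ are bounded by a constant. Theorem \ref{stoch} and (C) give
\[
\|\bar D-D(b)\|_2\le K\|(\hat\theta-a)1_\Omega\|_2+CP(\Omega^c)^{1/2}\le C\eps^N .
\]
Let $Q$ be the Taylor polynomial of $D$ at $0$ of degree $N-1$. It has no constant or linear term, and $|D(b)-Q(b)|\le K|b|^N$. By \eqref{Ts}, $Q(a)-\sum_{s=2}^{N-1}T_s$ is a linear combination of trees of degree at least $N$. Using \eqref{bstab}, \eqref{ab} and Lemma \ref{mom}(ii), we obtain
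\begin{equation}\label{L2}
\Bigl\|\bar D-\sum_{s=2}^{2k+1}T_s\Bigr\|_2\le C\eps^N=C(p/n)^{k+1}.
\end{equation}

Lemma \ref{mom}(i) gives $|c_{s,j}|\le Cp^j$. Take expectations in \eqref{L2} and use \eqref{coef}. For $j\le k$, every $s$ with $j+1\le s\le2j$ occurs, so the coefficient of $n^{-j}$ is $c_j$. The terms with $j\ge k+1$ contribute at most $C(p/n)^{k+1}$. This proves (i).

For (ii), note that
\[
0\le R-\bar R\le E[D(\hat\theta)1_{\Omega^c}]\le KP(\Omega^c)^{1/2}\le C\eps^N .
\]
For (iii), combine \eqref{L2} with $\mathrm{Var}(T_s)\le C\eps^4/p=Cp/n^2$, which follows from Lemma \ref{mom}(i).
\end{proof}

\begin{proof}[Modification under (A$'$)]
Construct $a$ and $b$ with $N'=N+\lceil1/\gamma\rceil$ in place of $N$. A finite cover of $B_r$ by balls of radius $r/\sqrt p$ justifies differentiation under the expectation. It also supplies the envelope used in Case (B3). Lemmas \ref{mom}, \ref{diff} and \ref{local} otherwise use only moments at fixed parameter values, so they remain valid. So do \eqref{bstab} and \eqref{ab}.

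Let $\mathcal E=\{\max_i|\Delta_ib|\le r/\sqrt p\}$. Since $n\le\eps^{-2/\gamma}$, \eqref{bstab} gives $P(\mathcal E^c)\le Cn\eps^{2q}\le C\eps^{2N}$ for large $q$. On $\mathcal E$, the proof of Lemma \ref{subst} applies to $\theta=tb$ and $\theta'=tb^{(i)}$. It gives
\[
\|\omega_i1_{\mathcal E}\|_2\le C\sqrt p\,\eps^{N'}\le C\eps^N .
\]
By the triangle inequality, $\|\nabla L_n(b)1_{\mathcal E}\|_2\le C\eps^N$. Intersect $\Omega$ with $\mathcal E$ and argue as before. The additional terms $u_N,\dots,u_{N'-1}$ contribute only trees of degree at least $N$.
\end{proof}

\subsection{Proof of Corollary \ref{tic}}\label{pftic}

The function $L$ is nonnegative, vanishes at $0$ and satisfies the bounds in (C). The proof of Theorem \ref{main} therefore applies to it and gives the first expansion. Let $T_s'$ be the corresponding polynomials in \eqref{Ts}.

For the second expansion, define the formal series
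\[
S(z)=\sum_{d\ge1}\frac{(\Lambda_d+z\bar Z_d)[\theta(z)^d]}{d!}=\sum_{s\ge2}z^sS_s .
\]
By the stationarity equation \eqref{formal}, $dS/dz=\sum_{d\ge1}\bar Z_d[\theta(z)^d]/d!$. Hence $S-z\,dS/dz=\sum_sz^sT_s'$, that is, $-S_s=T_s'/(s-1)$. Put $U=\sum_{s=2}^{N-1}T'_s/(s-1)$.

Expand $L_n(b)$ about $0$ to degree $N-1$. The scalar bound of Lemma \ref{subst} shows that the integral remainder has $L^2$ norm at most $C\eps^N$. By \eqref{ab} and Lemma \ref{mom}(ii), $\|L_n(b)+U\|_2\le C\eps^N$. On $\Omega$, Lemma \ref{local} gives $|L_n(b)-\inf L_n|\le100\sigma^2\le\sigma$, and $\|\sigma\|_2\le C\eps^N$.

Let $[t]$ denote $t$ clipped to $[-2,2]$. Clipping is bounded and $1$-Lipschitz, and $P(\Omega^c)\le C\eps^{2N}$. So $\|[-\inf L_n]-[U]\|_2\le C\eps^N$. Also $|U-[U]|\le|U|^N$, whose expectation is at most $C\eps^N$. Since $-\inf L_n\ge0$, we conclude that
\[
\bigl|E\min\{-\inf L_n,2\}-E(U)\bigr|\le C\eps^N .
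\]
Expanding $E(U)$ by Lemma \ref{mom}(i), as in the proof of Theorem \ref{main}, gives the result. \qed

\begin{thebibliography}{99}
\bibitem{BS} A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \textit{Ann. Statist.} 19, 1991.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \textit{J. Mach. Learn. Res.} 2, 2002.
\bibitem{BKZ} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \textit{Conference on Learning Theory}, 2020.
\bibitem{Bu} M. V. Burnashev. Investigation of second order properties of statistical estimators in a scheme of independent observations. \textit{Math. USSR-Izv.} 18, 439--467, 1982.
\bibitem{CLM} H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\bibitem{EK} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \textit{Proc. Natl. Acad. Sci. USA} 110, 2013.
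\bibitem{Gu} S. I. Gusev. Asymptotic expansions associated with some statistical estimates in the smooth case. II. Expansions of moments and distributions. \textit{Teor. Veroyatnost. i Primenen.} 21, 16--33, 1976.
\bibitem{Ko} V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \textit{Ann. Statist.} 50, 2022.
\bibitem{Lin} L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\bibitem{Mc} P. McCullagh. \textit{Tensor Methods in Statistics}. Chapman and Hall, 1987.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \textit{Ann. Statist.} 46, 2018.
\bibitem{MS} J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. \textit{J. Funct. Anal.} 262, 2012.
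\bibitem{OB} D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. \textit{Electron. J. Stat.} 15, 2021.
\bibitem{Po} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \textit{Ann. Statist.} 16, 1988.
\bibitem{Sh15} Y. Sheena. Asymptotic expansion of the risk of maximum likelihood estimator with respect to $\alpha$-divergence as a measure of the difficulty of specifying a parametric model. arXiv:1510.08226.
\bibitem{Sh21} Y. Sheena. MLE convergence speed to information projection of exponential family: Criterion for model dimension and sample size -- complete proof version. arXiv:2105.08947.
\bibitem{Sh26} Y. Sheena. Convergence of estimative density to information projection for misspecified normal distribution model. arXiv:2607.23092.
\bibitem{Sp} V. Spokoiny. Estimation in high-dimensional SLS models: finite sample expansions and sharp risk bounds. arXiv:2404.14227, version of December 2026.
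\bibitem{SC} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \textit{Proc. Natl. Acad. Sci. USA} 116, 2019.
\bibitem{Ta} K. Takeuchi. Distribution of information statistics and a criterion of model fitting (in Japanese). \textit{Suri-Kagaku} 153, 1976.
\bibitem{Ve} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
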